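# EXPONENTIAL STALLING OF DANTZIG'S RULE UNDER EVERY LEAVING RULE

Claude

*Autonomous unpublished manuscript*

## CONTENTS

1. Introduction
2. Concepts from the Simplex Method
3. The Linear Programming Problem
4. The Formation of a Star
5. The Number of Iterations
6. Phase I in a Hypergraph
7. The Largest Pivot Rule
8. References

## 1. Introduction

This paper concerns the choice of the variable that leaves the basis in a degenerate iteration of the simplex method. Johnson [10] studied that choice for Phase I in a network or an undirected graph with $m$ vertices. He arranged the change of basis so that at most $m$ consecutive iterations are degenerate, whichever profitable variables enter. He remarked that nothing as good was available for linear programs in general, and he showed by an example that his argument fails for flows with gains.

One might hope to keep a polynomial bound in general by also fixing the entering variable to be the most profitable one, which is Dantzig's rule. For minimum cost flows this works. Orlin [15] proved that Dantzig's rule, with a lexicographic choice of the leaving arc, makes $O(m^2n\log m)$ consecutive degenerate iterations in a network with $n$ arcs.

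We show that it fails for matrices with three non-zero entries in a column.

- There is a program with $m$ rows, $O(m^4)$ columns and at most three non-zero entries in a column on which Dantzig's rule makes at least $2^m-1$ consecutive degenerate iterations from the slack basis, **no matter which blocking variables are dropped**. For fixed $m$ and a growing number $n$ of columns, the bound is $\Omega(n^m)$, the largest possible order of the number of bases (Theorem 1).
- The bound $2^m-1$ also holds, from a suitable feasible basis, for Phase I in a hypergraph of size polynomial in $m$ whose edges have at most three vertices (Theorem 2).
- Suppose instead that ties in the ratio test are broken by taking the largest pivot. Then there is a program with $m+1$ variables and $O(m^4)$ inequalities on which **every entering rule** makes at least $2^m-1$ iterations from the slack basis (Theorem 3).

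The rule that is left free may use memory, randomness and unlimited computation.

The closest earlier example is that of Cunningham [3], who showed that two particular methods for preventing cycling admit exponentially long degenerate sequences in networks. Hall and McKinnon [7] studied cycling when Dantzig's rule and the largest pivot are used together. These examples prescribe both choices. The example of Klee and Minty [12] is exponential for Dantzig's rule but has no degenerate iterations. Black [1] and Disser, Loho, Maat and Mosis [5] give lower bounds for large but restricted families of entering rules. I know of no published superpolynomial bound on consecutive degenerate iterations in which one choice follows a standard rule and the other is unrestricted.

Some restriction on the choices is necessary. Kukharenko and Sanità [13] proved that $n-m-1$ degenerate iterations suffice to leave a non-optimal vertex when both are free; see also [2].

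Three limits of our results should be stated. They do not settle flows with gains, where a column has two non-zero entries. They depend on the scaling of the variables, and Theorems 1 and 2 say nothing about steepest edge pricing. Finally, they concern ordinary iterations, in which one blocking variable is dropped. Johnson's procedure also exchanges further basic variables for slacks fixed at zero, and procedures with such extra exchanges are not covered.

## 2. Concepts from the Simplex Method

Until section 6 the program has the form

$$\text{maximize } \sum_h \ell_hx_h \quad\text{subject to}\quad \sum_h a_hx_h=0,\quad x\ge 0. \tag{1}$$

The $n$ columns $a_h$ are non-zero and non-negative, and they include the unit vectors $e_1,\dots,e_m$. The rows $1,\dots,m$ are called vertices.

### Definitions:

**Height, Profit:** A basis determines a vector $g$ such that $a_h\cdot g=\ell_h$ for every basic $h$. The height of vertex $j$ is $g_j$. The profit of column $h$ is $p_h=\ell_h-a_h\cdot g$, and $h$ is profitable if $p_h>0$.

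**Direction, Target, Weight, Gap:** A column will be specified by a direction $v$, a target $t$ and a weight $w>0$, meaning that $a_h=wv$ and $\ell_h=wt$. Its gap is $t-v\cdot g$, so its profit is its weight times its gap.

**Blocking column:** Write the entering column as $a_h=\sum_i d_ia_i$ in terms of the basis. All basic variables are zero, so $i$ is blocking exactly when $d_i>0$. There is always such an $i$, because the columns are non-negative and non-zero. Thus every iteration is degenerate. The signs of the $d_i$ depend only on the directions.

**Run:** A run is a sequence of iterations, continued as long as there is a profitable column, in each of which a column of largest profit enters and a blocking column leaves. Ties of both kinds may be broken in any way. A run may be infinite.

For any vector $q$ put $s_h(q)=a_h\cdot q-\ell_h$. With $d_i$ and $p_h$ as above,

$$s_h(q)=\sum_i d_is_i(q)-p_h, \tag{2}$$

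since the two sides have the same linear part and agree at $q=g$.

No example can force every leaving rule to cycle, because the lexicographic rule is finite [4]. The first lemma shows that we also cannot succeed by denying the leaving rule a choice.

**Lemma 1** At most $n-m$ consecutive iterations have only one blocking column.

**Proof:** Suppose $i$ is the only blocking column. By (2), every $q$ that satisfies the inequalities $s\ge0$ of the new basis has $s_i(q)>0$. It therefore satisfies the inequalities of the old basis. By induction, $i$ has negative profit at every later basis of the sequence, so a column that leaves never returns. ∎

The data will at first be rational functions of an indeterminate $X$. They are ordered by regarding $X$ as larger than every real number. Put $\xi=1/X$. The notation $\alpha=O(\beta)$ for such functions means that $|\alpha|$ is at most a real multiple of $\beta$. In section 5, $X$ is replaced by an integer.

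**Level, Label:** A quantity $H+\xi y+O(\xi^3)$, with $H$ and $y$ real, has level $H$ and label $y$.

**Reader:** Let real numbers $H$ and $D>0$ be given, together with inputs $y_1<\dots<y_\nu$ and outputs $o_1<\dots<o_\nu$. Put $\tau_1=0$ and

$$\tau_{i+1}=\tau_i+(o_{i+1}-o_i)(y_i+y_{i+1})/2 .$$

A reader from level $H$ to level $H+D$ is a family of $\nu$ affine functions

$$\phi_i(z)=\Big(1-\frac{\xi o_i}{D}+\frac{\xi^2(o_i^2-\tau_i)}{D^2}\Big)\,\big(H+D+\xi o_i-v_i\cdot z\big).$$

When $\phi_i(z)=0$, the quantity $v_i\cdot z$ has level $H+D$ and label $o_i$.

**Lemma 2** Suppose that for some members of a reader $v_i\cdot z$ has level $H$ and a common label $y$. For these members $\phi_i(z)=D-\xi y+O(\xi^2)$. If one of them has input $y$, it is strictly the largest of them. If member $\nu$ is among them and $y\ge y_\nu$, then member $\nu$ is strictly the largest.

**Proof:** Multiplying out gives

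$$\phi_i(z)=D-\xi y+\xi^2(o_iy-\tau_i)/D+O(\xi^3).$$

The difference $(o_{i+1}y-\tau_{i+1})-(o_iy-\tau_i)$ has the sign of $y-(y_i+y_{i+1})/2$. All three assertions follow. ∎

Thus Dantzig's rule can be made to read a label, enter a direction that depends on it, and leave a new label behind.

## 3. The Linear Programming Problem

Fix integers $m\ge2$ and $R\ge1$. The columns other than the slacks are divided into $R$ rounds.

A round first turns the basis into a star, with directions $e_k$ at a root $k$ and $e_j+\epsilon e_k$ at the other vertices $j$. The leaving rule decides which vertex becomes the root, but it cannot prevent the star from forming. The round then lifts the root so far that all the other heights become negative. Those vertices must pass through all the earlier rounds again.

Put

$$K=3m+8,\qquad L=2K(R+1),\qquad Y_r=X^{Kr},\qquad P_r=X^4Y_r,$$

$$\epsilon_c=2^{-c}\xi^3,\qquad \omega=\frac1{10(m+2)} .$$

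For vertices $j$ and $k$ define

$$u^c_{jk}=\begin{cases}e_j+\epsilon_ce_k& j\ne k\\ e_j& j=k,\end{cases}\qquad\qquad y_j(k)=\begin{cases}k& j\ne k\\ -jm& j=k.\end{cases}$$

Vertex $j$ will carry the label $y_j(k)$ to record that the root is $k$. The root then has the only negative label.

Each column is given below by its profit as a function of $g$, which determines its direction, target and weight.

**Round 0** consists of the $m$ slacks, with profits $-g_j$. They form group 0.

**Round $r$**, for $1\le r\le R$, is written in terms of $z_j=g_j-Y_r$. It consists of two groups.

Group $2r-1$ consists of the *base* columns $-z_j$, for $j=1,\dots,m$.

Group $2r$ consists of stages $c=1,\dots,m$ and $m$ further columns. In stage $c$, write $H_j=c+1-j$. The stage has the following columns.

(a) For each $j<c$ there is a reader from level $H_j$ to level $H_j+2$, multiplied by $2\omega^c$. It has one member for each $k<c$, called *contest* $(j,k)$. This member has direction $u^{c-1}_{jk}+e_c$, input $y_j(k)$ and output $y_j(k)+k$.

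(b) For each $j\le c$ there is a reader from level $H_j$ to level $H_j+1$. It is multiplied by $3\omega^c$ if $j<c$ and by $\omega^c/3$ if $j=c$. It has one member for each $k\le c$, called *advance* $(j,k)$. This member has direction $u^c_{jk}$, and its input and output are both $y_j(k)$.

(c) There is one *claim* column, $\omega^c\,(1+\xi y_c(c)-z_c)$.

In (a) the member $k=j$ has the smallest input and the smallest output. The other members have input $k$ and output $2k$. Hence inputs and outputs are in the same order, as a reader requires.

The remaining columns of group $2r$ are the *lifts*

$$\omega^{m+1}\,(P_r+m+2-j-z_j)/P_r,\qquad j=1,\dots,m.$$

Finally, every column of group $\gamma$ is multiplied by $\xi^{L\gamma}$. Scaling so that Dantzig's rule respects an order of priority is a known device; compare [6].

Every direction is non-negative, has an entry 1, and has at most three non-zero entries. Stage $c$ has $(c-1)^2+c^2+1$ columns, so

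$$n=m+R\,(2m^3+10m)/3\le 5m^3R. \tag{3}$$

**Lemma 3** At any basis, a profitable column has larger profit than every column of a later group.

**Proof:** Let $\Delta$ be the determinant of the basic directions. It is a non-zero polynomial in $\xi$ of degree at most $3m$, so $\Delta=O(1)$ and $1/\Delta=O(X^{3m})$. All targets are $O(P_R)$. By Cramer's rule, all gaps are $O(P_RX^{3m})$.

The product of a gap and $\Delta$ is a Laurent polynomial in $\xi$ with no power above $3m+1$. Hence a positive gap is at least a positive real multiple of $\xi^{3m+1}$.

A weight in group $\gamma$ lies between positive real multiples of $\xi^{L\gamma}/P_R$ and $\xi^{L\gamma}$. The lemma follows because $L>2(KR+4)+6m+1$. ∎

Let $W$ be a set of vertices and $0\le r\le R$. A basis is a **$(W,r)$-basis** if

- each $j\notin W$ has a basic column with direction $e_j$ and target at least $Y_{r+1}$, and
- the other $|W|$ basic columns belong to rounds $0,\dots,r$ and are supported in $W$.

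It is **fresh** if these other columns are the slacks of $W$.

**Lemma 4** At a $(W,r)$-basis, every profitable column of rounds $0,\dots,r$ is supported in $W$. If such a column enters, the next basis is again a $(W,r)$-basis.

**Proof:** The heights in $W$ are determined by columns whose targets are $O(P_r)$. As in Lemma 3, these heights are $O(P_rX^{3m})$. A non-zero entry of a direction $v$ outside $W$ contributes at least

$$\epsilon_mY_{r+1}=2^{-m}P_rX^{3m+1}$$

to $v\cdot g$. This makes the gap negative for any column of rounds $0,\dots,r$.

A column supported in $W$ is a combination of the basic columns supported in $W$, so only one of those can leave. ∎

## 4. The Formation of a Star

Fix $r\ge1$ and a non-empty set $W$. The columns named in this section belong to round $r$. The level and label of a vertex $j$ are those of $z_j$.

For $0\le c\le m$, a $(W,r)$-basis is a **$c$-star** if its columns supported in $W$ are as follows.

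- Each $j\in W$ with $j>c$ has its base column, so that $z_j=0$.
- If $W$ has vertices $j\le c$, then one of them, $k$, is the root, and each of them has the column advance $(j,k)$ of stage $c$. Such a vertex has level $c+2-j$ and label $y_j(k)$.

**Lemma 5** For $1\le c\le m$, every run from a $(c-1)$-star reaches a $c$-star, entering only columns of stage $c$.

**Proof:** Let $S=\{j\in W: j<c\}$. At the start, each $j\in S$ has level $H_j$. All the bases described below have the following properties:

- each $j\in S$ has level $H_j$, $H_j+1$ or $H_j+2$;
- if $c\in W$, then $z_c=0$ or $c$ has level 1 or 2;
- the later vertices of $W$ have $z_j=0$.

Their directions remain independent when the entries $\epsilon$ are replaced by zero. Levels and labels may therefore be computed with those entries omitted.

*The entering column.* At such a basis $z\ge0$, so no column of a group before $2r$ is profitable. By Lemma 4, only columns of group $2r$ supported in $W$ can be profitable in that group. Divide their profits by $\xi^{2rL}\omega^c$ and disregard terms $O(\xi)$.

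The columns of earlier stages then have value at most 0. The columns of later stages and the lifts have value at most $3(m+2)\omega<1/3$. Writing $\bar z$ for levels, the values in stage $c$ are:

| Column | Value |
|---|---|
| contest $(j,\cdot)$ | $2(H_j+2-\bar z_j-\bar z_c)$ |
| advance $(j,\cdot)$, $j<c$ | $3(H_j+1-\bar z_j)$ |
| claim | $1-\bar z_c$ |
| advance $(c,\cdot)$ | $(2-\bar z_c)/3$ |

Call $j\in S$ *low* if it has level $H_j$. The table and Lemma 3 give four rules.

(i) If $c\in W$ has level 0 and some vertex is low, a contest $(j,\cdot)$ enters for a low $j$.

(ii) If some vertex is low, and $c$ has level 1 or 2 or is not in $W$, an advance $(j,\cdot)$ enters for a low $j$.

(iii) If $c\in W$ has level 0 and every $j\in S$ has level $H_j+2$, the claim enters.

(iv) If $c\in W$ has level 1 and every $j\in S$ has level $H_j+1$, an advance $(c,\cdot)$ enters.

In (i), (ii) and (iv), Lemma 2 determines the member of the reader from the label. It also shows that in (ii) the vertex $j$ has the smallest label among the low vertices.

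*The easy cases.* Suppose $S$ is empty. If $c\notin W$, there is nothing to prove. If $c\in W$, the claim enters and then advance $(c,c)$ enters. Each replaces the basic column of direction $e_c$, and the result is a $c$-star with root $c$.

From now on $S$ is non-empty and has root $k$. Put

$$\epsilon=\epsilon_c,\qquad u_j=u^{c-1}_{jk},\qquad u_j'=u^c_{jk},\qquad f_j=u_j+e_c .$$

Call advance $(j,k)$ of stage $c-1$ the *old* column of $j$, and advance $(j,k)$ of stage $c$ its *new* column. Since $\epsilon_{c-1}=2\epsilon$,

$$u_k'=u_k=e_k,\qquad u_j'=u_j-\epsilon e_k\quad(j\ne k). \tag{4}$$

If $c\notin W$, the new columns of $S$ enter by (ii). By (4), each replaces the corresponding old column. This gives a $c$-star.

*The contests.* Suppose $c\in W$. As long as the base column of $c$ is basic and some $i\in S$ has its old column, a contest $(i,k)$ enters for such an $i$, by (i). Its direction is $f_i=u_i+e_c$. Either the old column of $i$ leaves and $i$ rises to level $H_i+2$, or the base column of $c$ leaves. There are therefore two cases.

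*Case 1: All the old columns leave.* Now (iii) applies. The claim replaces the base column of $c$, giving $c$ level 1 and label $y_c(c)=-cm$. Every $j\in S$ falls to level $H_j+1$. By (iv), advance $(c,c)$ then replaces the claim.

Now $c$ has level 2 and every $j\in S$ is low. The label of $j$ is

$$y_j(k)+k+cm\ \ge\ k+(c-k)m\ >\ c .$$

The largest input of the advance reader of $j$ is $y_j(c)=c$. By (ii) and Lemma 2, the columns advance $(j,c)$, for $j\in S$, enter in some order. For $j=k$ we have

$$e_k+\epsilon e_c=f_k-(1-\epsilon)e_c .$$

Throughout these iterations one basic direction is $e_k+\theta e_c$, where $\theta$ is 1 or $\epsilon$. For $j\neq k$ we have

$$e_j+\epsilon e_c=f_j-2\epsilon\,(e_k+\theta e_c)-(1-\epsilon-2\epsilon\theta)\,e_c .$$

In each iteration, contest $(j,k)$ is the only blocking column. Vertex $j$ rises one level, and the other levels and labels are unchanged. The result is a $c$-star with root $c$.

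*Case 2: The base column of $c$ leaves.* For $i\in J\subseteq S$, say that a basis has form $(J,i)$ if its columns on $S\cup\{c\}$ are

- the contests $(j,k)$ for $j\in J$, and
- one old or new column for each vertex of $(S-J)\cup\{i\}$.

At such a basis, $c$ has label $k$ and each $j\in S$ has label $y_j(k)$. If the column of $i$ is old, then $c$ has level 2 and all of $J$ is low. If it is new, then $c$ has level 1 and each $j\in J$ has level $H_j+1$. A vertex $j\in S-J$ has level $H_j$ or $H_j+1$ according as its column is old or new.

Just after the base column leaves, the basis has this form and all of $S$ is low. By (ii), new columns of low vertices enter until no vertex is low. The first is that of $k$, which has the smallest label. If the old column of $k$ is basic, it leaves. Otherwise $k\in J-\{i\}$ and

$$u_k'=f_k-f_i+u_i .$$

Then contest $(k,k)$ or the old column of $i$ leaves, giving form $(J-\{k\},i)$ or $(J,k)$.

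After this iteration the new column of $k$, with direction $e_k$, is basic. Let the new column of another low vertex $j$ enter. If the old column of $j$ is basic, it leaves, by (4). Otherwise $j\in J-\{i\}$, the column of $i$ is old, and

$$u_j'=f_j-f_i+u_i-\epsilon e_k .$$

The result has form $(J-\{j\},i)$ or $(J,j)$.

No new column leaves in these iterations, so they come to an end. At that point the basis has some form $(J,i)$ with no old columns, and $k\notin J-\{i\}$. Vertex $c$ has level 1 and label $k=y_c(k)$. By (iv), advance $(c,k)$ enters. Its direction is

$$u_c'=f_i-u_i'\quad\text{if } i\ne k,\qquad\qquad u_c'=f_k-(1-\epsilon)e_k\quad\text{if } i=k .$$

In both cases contest $(i,k)$ leaves.

Now $c$ has level 2 and label $k$. The vertices $j\in J-\{i\}$ are low again, with labels $y_j(k)$. Their new columns enter by (ii). Since $u_j'=f_j-u_c'$, each replaces contest $(j,k)$. The result is a $c$-star with root $k$. ∎

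**Example 1** Let $m=2$ and $W=\{1,2\}$. Stage 2 begins at levels $(2,0)$, and contest $(1,1)$ enters.

| Leaving column | Successive levels | Final labels | Root |
|---|---|---|---|
| old column of 1 | $(4,0),(3,1),(2,2),(3,2)$ | $(2,-4)$ | 2 |
| base column of 2 | $(2,2),(3,1),(3,2)$ | $(-2,1)$ | 1 |

The two outcomes have the same levels. At each of them a column of the other star is profitable, but its gap is only $O(\xi)$, and Dantzig's rule passes over it.

**Lemma 6** Every run from an $m$-star with root $k$ reaches a fresh $(W-\{k\},r-1)$-basis. It takes at least one iteration to do so, and it enters only columns of rounds 0 and $r$.

**Proof:** No column of a group before $2r$ is profitable. After division by $\xi^{2rL}$, every profitable column of the stages has profit $O(\xi)$. The lift of $j\in W$ has profit

$$\omega^{m+1}\big(P_r-\xi y_j(k)+O(\xi^3)\big)/P_r .$$

The root has the smallest label, so its lift enters and replaces the basic column of direction $e_k$.

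Every other $j\in W$ now has height

$$Y_r+O(1)-\epsilon_mP_r=Y_r(1-2^{-m}X)+O(1)<0 .$$

By Lemma 3, the slacks of these vertices enter next. Since $e_j=u^m_{jk}-\epsilon_me_k$, the slack of $j$ replaces advance $(j,k)$ and changes no other height. The target of the lift exceeds $Y_r$, so the resulting basis is as asserted. ∎

## 5. The Number of Iterations

Put $T(s,r)=\sum_{i=1}^s\binom ri$. For $s,r\ge1$, Pascal's identity gives

$$T(s,r)=T(s,r-1)+1+T(s-1,r-1). \tag{5}$$

**Lemma 7** Every run from a fresh $(W,r)$-basis begins with at least $T(|W|,r)$ iterations whose entering columns belong to rounds $0,\dots,r$.

**Proof:** We use induction on $r$. There is nothing to prove if $r=0$ or $W$ is empty.

Follow the run as long as some column of groups $0,\dots,2r-1$ is profitable. By Lemmas 3 and 4, only such columns enter and every basis is a $(W,r)$-basis. The starting basis is also a fresh $(W,r-1)$-basis, so this part of the run has at least $T(|W|,r-1)$ iterations. If it never ends, the lemma holds.

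Suppose it ends. No base column of round $r$ is then profitable, so all heights are at least $Y_r$. Every column of an earlier round therefore has negative gap and is not basic. The basic columns supported in $W$ must be the base columns of round $r$, so the basis is a 0-star.

By Lemmas 5 and 6, the run goes on, in at least one iteration, to a fresh $(W-\{k\},r-1)$-basis. By induction, $T(|W|-1,r-1)$ further iterations follow. Equation (5) completes the proof. ∎

**Lemma 8** The indeterminate $X$ can be replaced by an integer of $O(m^2\log m)$ binary digits without changing the signs of the data or the set of runs.

**Proof:** Consider the matrix of (1) with the objective as an extra row. By Cramer's rule, the bases, the blocking columns, the signs of the profits and the order of the profits are determined by the signs of its minors and of differences of two minors.

Multiply this matrix by a common denominator and a power of $X$. Each entry becomes a polynomial in $X$ with integer coefficients whose absolute values sum to at most some $Q=2^{O(m\log m)}$. For a minor, or a difference of two, the corresponding sum is at most $2(m+1)!\,Q^{m+1}$. At any larger integer, each of these polynomials that is not identically zero has the sign of its leading coefficient. ∎

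**Theorem 1** For all $m\ge2$ and $R\ge1$ there is a program (1) with $m$ rows and $n\le5m^3R$ columns that has the following properties. The matrix is non-negative and has at most three non-zero entries in each column. The data are rational and of length polynomial in $m$ and $R$. From the slack basis, Dantzig's rule makes at least

$$\sum_{i=1}^m\binom Ri$$

consecutive degenerate iterations, for every choice of blocking variables and every way of breaking ties in profit.

**Proof:** The slack basis is a fresh $(\{1,\dots,m\},R)$-basis. Apply Lemmas 7 and 8. The powers of $X$ in the data have exponents of size $O(mR^2)$, so the data have polynomial length. ∎

For $R=m$ the bound is $2^m-1$, with $O(m^4)$ columns. For $R\ge m$ it is at least

$$(R/m)^m\ \ge\ \big(n/(5m^4)\big)^m .$$

The lexicographic rule repeats no basis and so makes fewer than $n^m$ iterations. Hence, for each fixed $m$, the best bound that a leaving rule can guarantee under Dantzig's rule is $\Theta(n^m)$.

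The program itself is easy. Entering the $m$ lifts of round $R$ gives an optimal basis in $m$ iterations.

## 6. Phase I in a Hypergraph

Johnson's undirected problem has two entries 1 in each edge column, unit columns for the slacks, and Phase I costs on the artificial variables only. Our example can be put in the same form if three entries 1 are permitted. Large coefficients are removed by repeated doubling, a standard device (see, for example, [9]).

**Theorem 2** For every $m\ge2$ there is a problem of size polynomial in $m$,

$$\text{minimize } y\quad\text{subject to}\quad Ax+Us+e_0y=b,\qquad x,s,y\ge0,$$

in which $A$ is the incidence matrix of a hypergraph with edges of two or three vertices, $U$ consists of distinct unit columns, and $b$ is a non-negative integer vector. It has a feasible basis, whose solution is not optimal, from which Dantzig's rule makes at least $2^m-1$ consecutive degenerate iterations under every leaving rule.

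**Proof:** Take the program of Theorem 1 with $R=m$. Make its objective a row numbered 0, so that column $h$ becomes $(\ell_h,a_h)$. Let the right-hand side be $e_0$, and adjoin an artificial variable $y$ with column $e_0$, to be minimized.

At a basis consisting of $y$ and a basis of (1), we have $y=1$ and the dual vector is $(1,-g)$. Thus the profits and the blocking variables are those of (1).

Adjoin also a column $\delta e_0$, where $\delta>0$ has polynomial length and is smaller than every positive profit at every basis of (1). Its variable can be increased, so the solution is not optimal. Dantzig's rule does not select it while another column is profitable. Multiply all columns except that of $y$ by a common denominator. They become integer vectors, and the runs do not change.

We now build the hypergraph, assigning to each vertex $v$ an integer vector $\psi(v)$ with coordinates $0,\dots,m$. Begin with vertices $0,\dots,m$ and $\psi(j)=e_j$. A new vertex $v$ may be added in either of two ways:

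- with an edge $\{v,v'\}$, and then $\psi(v)=-\psi(v')$;
- with an edge $\{v,v',v''\}$, and then $\psi(v)=-\psi(v')-\psi(v'')$.

These operations can negate, copy, add and double vectors. So, with polynomially many of them, each of the integer columns is obtained as $\psi(v)$ for a new vertex $v$ of its own. Replace that column by a slack at $v$. Let $b$ be $e_0$ plus the sum of all the edge columns.

Each edge brings a new vertex, so the edge columns are independent. They span the kernel of the linear map $e_v\mapsto\psi(v)$, and they have zero cost. Consequently the bases that contain all the edges correspond to the bases of the smaller problem. Corresponding bases give the same profits, and the same coefficients $d_i$ for the variables other than edges.

Start at the basis corresponding to $y$ and the slacks of (1). Every edge variable and $y$ have value 1, so none of them blocks a degenerate iteration. The variable corresponding to $\delta e_0$ can still be increased slightly, so the solution is not optimal. Theorem 1 now applies. ∎

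## 7. The Largest Pivot Rule

The largest pivot rule breaks a tie in the ratio test by dropping a variable whose entry in the entering column of the tableau is largest. Preference for large pivots is customary for numerical reasons [7, 8]. Passing to a dual form of the example exchanges the roles of the two choices.

**Theorem 3** For every $m\ge2$ there is a program with a finite optimum, $m+1$ non-negative variables, $O(m^4)$ inequalities and rational data of polynomial length, such that the following holds. Each inequality involves at most four variables, and the origin is feasible but not optimal. If the simplex method starts at the slack basis and uses the largest pivot rule, then its first $2^m-1$ iterations remain at the origin, for every choice of profitable entering variables.

**Proof:** With the data of Theorem 1 for $R=m$, consider the problem

$$\text{maximize }\lambda\quad\text{subject to}\quad \sigma_h=a_h\cdot q-\ell_h\lambda\ge0\ \text{ for all } h,\qquad 0\le\lambda\le1. \tag{6}$$

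For the slack columns of (1), the $\sigma_h$ are the variables $q_1,\dots,q_m$ themselves. The other $\sigma_h$ are slack variables of (6). Taking $q$ large shows that the optimum is $\lambda=1$.

We show by induction that the iterations of (6) follow a run of (1). Suppose that a profitable entering variable has been chosen. Suppose also that the other non-basic variables are the $\sigma_i$ for $i$ in a basis $B$ of (1). This holds at the first iteration, where only $\lambda$ is profitable and $B$ is the slack basis.

As the entering variable increases, $\lambda$ increases and $q=\lambda g$, where $g$ is the vector of heights of $B$. Thus

$$\sigma_h=-\lambda p_h .$$

If $B$ has a profitable column, the iteration is degenerate and the blocking variables are the $\sigma_h$ with $p_h>0$. Their tableau entries are a common positive multiple of the $p_h$. The largest pivot rule therefore drops $\sigma_h$ for a column $h$ of largest profit.

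Write $a_h=\sum_{i\in B}d_ia_i$. The homogeneous form of (2) expresses the objective in terms of the new non-basic variables:

$$\lambda=\Big(\sum_{i\in B}d_i\sigma_i-\sigma_h\Big)\Big/p_h .$$

The profitable variables of (6) are now exactly the $\sigma_i$ with $d_i>0$, which correspond to the blocking columns in (1). Whichever of them is chosen, the remaining non-basic variables correspond to the basis obtained from $B$ by entering $h$ and dropping $i$. This completes the induction, and Theorem 1 gives the bound. ∎

The rule for ties is essential here. After a lexicographic perturbation of (6), the randomized rules of Kalai [11] and of Matoušek, Sharir and Welzl [14] need only $2^{O(\sqrt{m\log m})}$ expected steps. With the largest pivot rule, no choice of entering variables takes fewer than $2^m-1$.
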